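# The Price of Exact Fairness in Federated Data Valuation: A Witness-based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) uses the Shapley value (SV) for data valuation because it pays nothing to free riders and pays interchangeable clients equally. Sampling-based approximations lose these guarantees. We ask how many model evaluations are needed to keep them exactly, in every run. For $n$ clients and per-client error $\varepsilon\in[1/n,1/4]$, the answer is $n/\varepsilon$ up to logarithmic factors, whereas about $1/\varepsilon^2$ evaluations suffice without fairness. The upper bound comes from an algorithm that repairs the output of any approximation method. It also never pays a client less than a client that it dominates. For monotone utilities and constant relative $\ell_2$ error, fairness raises the cost from $O(n\log n)$ to $\tilde\Theta(n^2)$. Finally, we use recursive trimmed sums to show that no fair algorithm reaches absolute $\ell_2$ error $\varepsilon$ with $n\cdot\mathrm{poly}(1/\varepsilon,\log n)$ evaluations, although unconstrained algorithms do.

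## I. Introduction

Data providers join a federation only if they trust the way their data is valued. The SV [2] is the standard rule, but computing it requires training a model on each of the $2^n$ dataset combinations. Practical methods therefore evaluate a sample of them [1], [3]–[5].

Wei et al. [1] define data valuation through its fairness properties, including *no-free-riders* and *symmetric fairness*, and warn that approximation can damage these properties. In their scalability test, they plant empty and duplicated datasets, give each algorithm $n\log n$ evaluations, and measure the violations. This suggests a question: **what is the smallest budget at which an accurate algorithm can guarantee no violation at all?** Existing results leave it open for two reasons.

*Limitation 1: Sampling guarantees only approximate fairness.* Permutation sampling [3] never pays a free rider, but it can pay two duplicates differently. So can the IPSS algorithm of [1] (Example 1). The guarantees of [6] bound such violations without removing them.

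*Limitation 2: Statistical analysis misses the cost of fairness.* A fair algorithm may pay two clients differently only after seeing proof that they differ. There are $\Theta(n^2)$ pairs of clients, and these proofs are needed even if the SV is already known.

We call such a proof a *witness*, and we study how many witnesses one evaluation can serve. Our contributions are as follows.

- We give an algorithm that makes any estimate exactly fair, adding per-client error $\varepsilon$ and using $O(n\varepsilon^{-1}\log^4 n)$ evaluations (Theorem 1).
- We prove that $n/(16\varepsilon)$ evaluations are necessary (Theorem 2).
- For monotone utilities and the relative error metric of [1], we show that $O(n\log n)$ evaluations suffice for accuracy, while accuracy with fairness costs $\tilde\Theta(n^2)$ (Theorem 3).
- For absolute $\ell_2$ error, we prove a lower bound of $\tilde\Omega(n/\varepsilon^K)$ for every constant $K$, over a polynomial range of $\varepsilon$ (Theorem 4).

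**Table I.** Number of evaluations. Tildes hide powers of $\log n$.

| Accuracy target | Without fairness | Fair, lower bound | Fair, upper bound |
|---|---|---|---|
| $\ell_\infty$ error $\varepsilon\in[1/n,1/4]$ | $\tilde O(1/\varepsilon^2)$ | $n/(16\varepsilon)$ | $\tilde O(n/\varepsilon)$ |
| Relative $\ell_2$ error $1/5$, monotone utility | $O(n\log n)$ | $\tilde\Omega(n^2)$ | $\tilde O(n^2)$ |
| $\ell_2$ error $\varepsilon$ | $\tilde O(n/\varepsilon^2)$ | $\tilde\Omega(n/\varepsilon^K)$ for $n^{-c_K}\le\varepsilon\le c_K$ | $\tilde O(n/\varepsilon^2+n^{3/2}/\varepsilon)$ |

Sec. II states the problem. Sec. III presents the repair algorithm, and Sec. IV proves the lower bounds. We review related work in Sec. V and conclude in Sec. VI.

## II. Problem Statement

### A. Preliminary and Problem Definition

Let $N=\{1,\dots,n\}$, $n\ge2$, be the clients. Let $U(S)\in[0,1]$ be the utility of the model trained on the datasets of $S\subseteq N$. We write $S+i$ and $S-i$ for adding and removing a client.

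We add a virtual client $0$ with an empty dataset. Thus $N_0=N+0$ and $U(S)=U(S-0)$ for $S\subseteq N_0$. Every payment vector $x$ is extended by $x_0=0$.

**Definition 1 (Shapley value).** The value $\phi_i$ is the expected marginal contribution of $i$ when the clients join in a uniformly random order. Equivalently [9],

$$\phi_i=\int_0^1\mathbb E\,[U(S_p+i)-U(S_p-i)]\,dp, \tag{1}$$

where $S_p$ contains each client independently with probability $p$.

**Definition 2 (Fairness).** For distinct $i,j\in N_0$, client $i$ *dominates* $j$ if $U(T+i)\ge U(T+j)$ for all $T\subseteq N_0\setminus\{i,j\}$. Two clients are *interchangeable* if each dominates the other. A client is *null* if it is interchangeable with $0$. A vector $x$ is

- *fair* if $x_i=x_j$ whenever $i$ and $j$ are interchangeable;
- *order-fair* if $x_i\ge x_j$ whenever $i$ dominates $j$.

**Definition 3 (Fair estimator).** An *estimator with budget* $\gamma$ is a randomized, adaptive algorithm that evaluates $U$ on at most $\gamma$ combinations and returns a vector. It is *fair* (or *order-fair*) if its output has that property for every $U$ and every outcome of its random choices. It *reaches* an error bound if the bound holds with probability at least $2/3$ for each utility under consideration.

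**Remarks.** Fairness is exactly no-free-riders and symmetric fairness as defined in [1]. Order-fairness is stronger. We prove the upper bounds for order-fairness and the lower bounds for fairness. We do not require additivity across utilities or a prescribed total payment.

**Example 1.** Let $n=4$. Let $U(S)=1$ if $S$ contains client 3 and at least one of clients 1 and 2, and let $U(S)=0$ otherwise. Clients 1 and 2 are interchangeable. With $\gamma=7$, IPSS evaluates all combinations of size at most one and a balanced family of pairs, such as $\{1,3\},\{2,4\}$. It then pays $1/12$ to client 1 and nothing to client 2.

### B. Witnesses

A *witness for $i$ over $j$* is a pair of combinations $T+i$, $T+j$ with $i,j\notin T$ and $U(T+i)>U(T+j)$.

**Lemma 1.** *(i) If a run evaluates a witness for $i$ over $j$ for all $i,j\in N_0$ with $x_i>x_j$, then its output $x$ is order-fair.*

*(ii) If a run of a fair estimator returns $x_i\ne x_j$ for $i,j\in N$, then it has evaluated a witness for $i$ over $j$ or for $j$ over $i$.*

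*Proof.* (i) If $j$ dominates $i$, there is no witness for $i$ over $j$, so $x_i\le x_j$.

(ii) Suppose that no such witness was evaluated. For each evaluated $S$, give the utility $U(S)$ both to $S$ and to its image under the swap of $i$ and $j$. This is consistent because there is no witness. Give utility $0$ to all other combinations. Under the new utility, $i$ and $j$ are interchangeable, but the same random choices produce the same output. This contradicts fairness. ∎

## III. Witness-based Repair Framework

We first introduce probes, which look for witnesses for many pairs at once. We then present the algorithm and analyze it.

### A. Probes and the Witness Distance

A *probe* draws $p$ uniformly from $[0,1]$ and then draws $S=S_p\subseteq N_0$. Running it on a set $A$ of clients means evaluating $U(S\triangle\{i\})$ for each $i\in A$, at cost $|A|$. The probe *places $i$ over $j$* in either of two cases:

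- $i,j\notin S$ and $U(S+i)>U(S+j)$;
- $i,j\in S$ and $U(S-j)>U(S-i)$.

In both cases the two combinations form a witness for $i$ over $j$. Let $d(i,j)$ be the probability that a probe places $i$ over $j$. In particular, $d(i,i)=0$.

**Lemma 2.** *For all $i,j,l\in N_0$,*

$$d(i,j)\le d(i,l)+d(l,j)\qquad\text{and}\qquad \phi_i-\phi_j\le 2d(i,j).$$

*Proof.* We may assume that the clients involved are distinct. Let $d_p(i,j)=\Pr[U(T+i)>U(T+j)]$, where $T=S_p\setminus\{i,j\}$. Then

$$d(i,j)=\int_0^1\big(p^2+(1-p)^2\big)\,d_p(i,j)\,dp .$$

Condition on $R=S_p\setminus\{i,j,l\}$. For $u\in\{i,j,l\}$, put $a_u=U(R+u)$ and $b_u=U((R\cup\{i,j,l\})-u)$. The conditional value of $d_p(i,j)$ is

$$(1-p)\,\mathbf 1[a_i>a_j]+p\,\mathbf 1[b_i<b_j].$$

The same formula holds for the other ordered pairs. Each indicator satisfies the triangle inequality, so $d$ does too.

By (1), $\phi_i-\phi_j=\int_0^1\mathbb E[U(T+i)-U(T+j)]\,dp$. The integrand is at most $d_p(i,j)$, and $p^2+(1-p)^2\ge1/2$. ∎

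### B. The Repair Algorithm

**Main Idea.** We round the estimate to a randomly shifted grid of spacing $\varepsilon/2$, so witnesses are needed only between different cells. Suppose first that the estimate is Lipschitz with respect to $d$, as $\phi$ is by Lemma 2. A client at distance $r$ from the grid then needs about $1/r$ probes. About $nr/\varepsilon$ clients are that close, so each scale $r$ costs about $n/\varepsilon$.

The given estimate need not be Lipschitz, and measuring $d$ finely for all clients is too expensive. We therefore make it Lipschitz one scale at a time. The correction at scale $r$ compares only clients whose values differ by at most $r$. Hence it can be computed near the grid alone.

For $\varepsilon\in(0,1]$, the parameters are

$$L=\lceil\log_2(200(n+1))\rceil,\qquad \beta=\frac1{120L},\qquad r_k=\frac{\varepsilon}{2^{k+1}},\qquad \Lambda_k=4+\frac kL,$$

$$M_k=\left\lceil\frac{3\ln\big(100(L+1)(n+1)^2\big)}{\beta^2r_k}\right\rceil,\qquad B=\sum_{k=0}^L8(n+1)2^{-k}M_k .$$

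Thus $B=O(n\varepsilon^{-1}\log^4n)$. Round $k$ uses $M_k$ fresh independent probes, and $\hat d_k(i,j)$ is the fraction of them that place $i$ over $j$.

**Algorithm 1: Witness-based Repair**

*Input:* an estimate $y\in\mathbb R^n$ and a tolerance $\varepsilon$. *Output:* a payment vector.

1. Run the probes of round $0$ on $N_0$. Let $g$ be the Euclidean projection of $y$ onto
$$\mathcal K=\{g:\ g(0)=0,\ \ g(i)-g(j)\le3\hat d_0(i,j)+3\beta r_0\ \text{ for all } i,j\in N_0\}.$$
2. Draw $u$ uniformly from $[0,r_0)$. Let $\operatorname{dist}$ denote distance to the grid $u+r_0\mathbb Z$.
3. For $k=1,\dots,L$:
   - Run the probes of round $k$ on $A=\{i:\operatorname{dist}(g(i))\le4r_k\}$.
   - Simultaneously for all $i$ with $\operatorname{dist}(g(i))\le3r_k$, set
$$g(i)\leftarrow\min\{g(j)+\Lambda_k\hat d_k(i,j):\ j\in A,\ \ 0\le g(i)-g(j)\le r_k\}.$$
4. Set $x_i=r_0\big(\lfloor(g(i)-u)/r_0\rfloor-\lfloor(g(0)-u)/r_0\rfloor\big)$.
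5. Return $x$ if a witness for $i$ over $j$ was evaluated whenever $x_i>x_j$. Otherwise return the zero vector.

The algorithm also stops and returns the zero vector if it is about to exceed $50B$ evaluations.

### C. Theoretical Analysis

Consider an *ideal process* that has no budget and runs the same probes on all clients. Let $g_0$ be the projection from Step 1. For $1\le k\le L$ and every $i\in N_0$, define

$$g_k(i)=\min\{g_{k-1}(j)+\Lambda_k\hat d_k(i,j):\ j\in N_0,\ \ 0\le g_{k-1}(i)-g_{k-1}(j)\le r_k\}. \tag{2}$$

This process does not depend on $u$. Since $j=i$ is a candidate in (2),

$$g_{k-1}(i)-r_k\le g_k(i)\le g_{k-1}(i). \tag{3}$$

Put $A_0=N_0$ and $A_k=\{i:\operatorname{dist}(g_{k-1}(i))\le4r_k\}$ for $1\le k\le L+1$.

**Lemma 3.** *Without the budget limit, Algorithm 1 runs round $k$ exactly on $A_k$, and its final $g(i)$ lies in the same grid cell as $g_L(i)$.*

*Proof.* We show by induction on the rounds that a client holds its ideal value until the first round $k'$ in which it is not updated.

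In that round its stored value $g_{k'-1}(i)$ is more than $3r_{k'}$ from the grid. The algorithm therefore never probes it in a later round. By (3), for $k>k'$,

$$\operatorname{dist}(g_{k-1}(i))>3r_{k'}-(2r_{k'}-2r_k)\ge4r_k .$$

So the client belongs to no later $A_k$ either. Its ideal value moves by less than $2r_{k'}$ from then on, so it stays in its cell.

Hence the set probed in round $k$ is $A_k$, and its members hold the values $g_{k-1}$. If $i$ is updated, every candidate $j$ in (2) is within $4r_k$ of the grid and so belongs to $A_k$. The update therefore computes $g_k(i)$. ∎

Let $\mathcal G$ be the event that

$$|\hat d_k(i,j)-d(i,j)|\le\beta\max\{d(i,j),r_k\}\quad\text{for all } i,j \text{ and } 0\le k\le L. \tag{4}$$

By Bernstein's inequality, each instance of (4) fails with probability at most $2\exp(-M_k\beta^2r_k/3)$. A union bound gives $\Pr[\mathcal G]\ge0.98$.

**Lemma 4.** *On $\mathcal G$, for all $i,j$ and $0\le k\le L$,*

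$$g_k(i)-g_k(j)\le\Lambda_kd(i,j)+10\beta r_k. \tag{5}$$

*Proof.* For $k=0$, membership in $\mathcal K$ and (4) give the bound $3(1+\beta)d(i,j)+6\beta r_0$, which implies (5).

Assume (5) for $k-1$, and define

$$h(i)=\min_{j\in N_0}\{g_{k-1}(j)+\Lambda_kd(i,j)\}.$$

The triangle inequality gives $h(i)-h(j)\le\Lambda_kd(i,j)$. It thus suffices to prove $|g_k(i)-h(i)|\le5\beta r_k$ for every $i$. Recall that $4\le\Lambda_k\le5$.

*Upper bound.* Let $j$ attain $h(i)$. Since $h(i)\le g_{k-1}(i)$, the induction hypothesis gives

$$\Lambda_kd(i,j)\le g_{k-1}(i)-g_{k-1}(j)\le\Lambda_{k-1}d(i,j)+20\beta r_k .$$

Hence $d(i,j)\le20\beta Lr_k=r_k/6$, and the middle term lies in $[0,r_k]$. So $j$ is a candidate in (2). By (4), $g_k(i)\le h(i)+5\beta r_k$.

*Lower bound.* Let $j$ attain $g_k(i)$. Then $\Lambda_k\hat d_k(i,j)\le g_{k-1}(i)-g_{k-1}(j)\le r_k$, so $\hat d_k(i,j)\le r_k/4$. By (4), this forces $d(i,j)\le r_k$, and then $d(i,j)\le\hat d_k(i,j)+\beta r_k$. Hence $h(i)\le g_k(i)+5\beta r_k$. ∎

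**Theorem 1.** *For every $y$ and $\varepsilon\in(0,1]$, Algorithm 1 is order-fair and has budget $O(n\varepsilon^{-1}\log^4n)$. With probability at least $0.9$, its output satisfies*

$$\|x-\phi\|_\infty\le\|y-\phi\|_\infty+\varepsilon\qquad\text{and}\qquad\|x-\phi\|_2\le\|y-\phi\|_2+\varepsilon\sqrt n .$$

*Proof.* The zero vector is order-fair, and any other output is order-fair by Lemma 1(i). The budget holds by construction.

*Good events.* The ideal process is independent of $u$, so $\mathbb E|A_k|\le8(n+1)2^{-k}$. By Lemma 3, the expected cost without the limit is at most $B$. By Markov's inequality, the limit is exceeded with probability at most $0.02$. Likewise,

$$\Pr[A_{L+1}\ne\emptyset]\le4(n+1)2^{-L}\le0.02 .$$

So with probability at least $0.94$, the limit is not exceeded, $A_{L+1}=\emptyset$, and $\mathcal G$ holds. Assume all three.

*The test in Step 5 passes.* Let $x_i>x_j$. By Lemma 3, some grid point $t$ satisfies $g_L(j)<t\le g_L(i)$. Let $k\le L$ be the largest index with $i,j\in A_k$. By (3),

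$$g_k(i)\ge t\qquad\text{and}\qquad g_k(j)<t+r_k .$$

One of the two clients is outside $A_{k+1}$, so its value under $g_k$ is more than $2r_k$ from $t$. In either case $g_k(i)-g_k(j)>r_k$. Then (5) gives $d(i,j)>r_k/6$, and (4) gives $\hat d_k(i,j)>0$. Both clients were probed in round $k$, so a witness was evaluated.

*Error.* By Lemma 2 and (4),

$$\phi_i-\phi_j\le2d(i,j)\le3\hat d_0(i,j)+3\beta r_0 .$$

So $\phi\in\mathcal K$, and the projection satisfies $\|g_0-\phi\|_2\le\|y-\phi\|_2$.

Put $e=\|y-\phi\|_\infty$, and clip each $g_0(i)$ to $[\phi_i-e,\phi_i+e]$. Difference constraints are preserved by adding a constant and by coordinatewise minima and maxima. The clipped vector therefore lies in $\mathcal K$. It is no farther from $y$ than $g_0$ is, so it equals $g_0$ by uniqueness of the projection. Thus $\|g_0-\phi\|_\infty\le e$.

Finally, $g_0(0)=0$, and (3) gives $0\le g_0(i)-g_L(i)<r_0$ for every $i$. So $g_L(i)-g_L(0)$ is within $r_0$ of $g_0(i)$. It is also within $r_0$ of $x_i$. Hence $|x_i-g_0(i)|\le\varepsilon$, which gives both bounds. ∎

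**Corollary 1.** *Order-fair estimators reach $\ell_\infty$ error $\varepsilon$ with budget $O(\varepsilon^{-2}\log^3n+n\varepsilon^{-1}\log^4n)$. They reach $\ell_2$ error $\varepsilon$ with budget $O(n\varepsilon^{-2}\log n+n^{3/2}\varepsilon^{-1}\log^4n)$. Without fairness, the first term of each bound suffices.*

*Proof.* We use the standard kernel estimator [4], [5]. Let $H=\sum_{s=1}^{n-1}1/s$. Draw a size $s\in\{1,\dots,n-1\}$ with probability $n/(2Hs(n-s))$, and then a uniform $S\subseteq N$ of that size. Comparing the coefficient of each $U(S)$ gives

$$\phi_i=\frac{U(N)-U(\emptyset)}n+\mathbb E\Big[2H\,U(S)\Big(\mathbf 1[i\in S]-\frac sn\Big)\Big].$$

The vector inside the expectation has coordinates bounded by $2H$ and expected squared norm at most $2H(n-1)$. Average independent copies, and apply Hoeffding's inequality for $\ell_\infty$ or Markov's inequality for $\ell_2$. This gives error $\varepsilon/2$ with probability $0.9$ within the first term of each bound. Then apply Theorem 1 with tolerance $\varepsilon/2$ or $\varepsilon/(2\sqrt n)$. ∎

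**Takeaways.** Algorithm 1 runs in time polynomial in $n$ and $1/\varepsilon$, and it accepts the output of any method, including IPSS. For $\varepsilon\ge1/n$, the total cost of per-client error $\varepsilon$ is $\tilde O(n/\varepsilon)$. The standard bound for permutation sampling, which is not fair, is $\tilde O(n/\varepsilon^2)$.

## IV. Lower Bounds for Fair Data Valuation

The bounds below count witnesses. They apply to every accurate run, even if the estimator is told $\phi$ in advance. They therefore cover repair as well as estimation.

### A. Per-Client Error

Call $U$ a *pointer utility* if $N$ splits into address clients $R$, data clients $D$ and null clients $Z$ with the following property. For each fixed $S\cap R$, the utility is either constant or equal to $\mathbf 1[i\in S]$ for a single $i\in D$. In the second case we say that $S$ *points to* $i$.

**Lemma 5.** *On a pointer utility, a run of a fair estimator that gives nonzero values to $t$ data clients makes at least $t|Z|$ evaluations.*

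*Proof.* Let $i\in D$ have $x_i\ne0$. Each $j\in Z$ has $x_j=0$, so Lemma 1(ii) gives evaluated combinations $T+i$ and $T+j$ with different utilities. Both must point to $i$.

Choose one such pair for each $j\in Z$ and regard it as an edge. These edges form a forest, because following a cycle would change the membership of some $j$ exactly once. Hence at least $|Z|$ evaluated combinations point to $i$. No combination points to two clients. ∎

**Theorem 2.** *For $1/n\le\varepsilon\le1/4$, every fair estimator that reaches $\ell_\infty$ error $\varepsilon$ has budget at least $n/(16\varepsilon)$.*

*Proof.* Take $a=\lfloor n/4\rfloor$ address clients and data clients $1,\dots,t$, where $t=\lfloor1/(4\varepsilon)\rfloor\le a$. At least $n/2$ clients remain, and they are null. Let $S$ point to the data client congruent to $|S\cap R|$ modulo $t$.

In a random order, the number of address clients before a given data client is uniform on $\{0,\dots,a\}$. So every data client has $\phi_i\ge1/(2t)\ge2\varepsilon$, and an accurate run gives each of them a nonzero value. By Lemma 5, it makes at least $tn/2\ge n/(16\varepsilon)$ evaluations. ∎

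### B. Relative Error under Monotone Utilities

Wei et al. [1] observe that FL utilities are typically monotone, and they measure the relative error $\|x-\phi\|_2/\|\phi\|_2$. Here we require accuracy only for monotone utilities. Fairness is still required for all utilities, since the server cannot confirm monotonicity from a sample. The lower bound uses this requirement.

**Theorem 3.** *Relative $\ell_2$ error $1/5$ on monotone utilities can be reached with budget $O(n\log n)$, and by an order-fair estimator with budget $O(n^2\log^4n)$. Every fair estimator that reaches it has budget $\Omega(n^2/\log^4n)$.*

*Proof. Upper bounds.* Let $\Delta=U(N)-U(\emptyset)$, and return zero if $\Delta\le0$. Draw a random order and a uniform threshold in $(U(\emptyset),U(N))$. Binary search finds the client whose arrival crosses the threshold. This client is $i$ with probability $\phi_i/\Delta$.

Let $y$ be $\Delta$ times the empirical distribution of $1000n$ such clients. Then $\mathbb E\|y-\phi\|_2^2\le\Delta^2/(1000n)$. Since $\|\phi\|_2\ge\Delta/\sqrt n$, the relative error is at most $1/10$ with probability at least $0.9$.

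Algorithm 1 only compares utilities, so we can run it on $(U-U(\emptyset))/\Delta$ and $y/\Delta$ with tolerance $1/(10n)$. After multiplying its output by $\Delta$, we have an order-fair vector. With probability at least $0.9$, the added relative error is at most $1/10$.

*The hard utility.* Let $n$ be large and $a=2\lceil\log_2n\rceil$. Let $w$ be the largest integer with $aw2^w\le n/4$, so that $aw2^w\ge n/16$. The address clients form $a$ blocks, each consisting of $2^w$ groups of $w$ clients. A block is *on* if one of its groups is entirely present. Take

$$t=\left\lfloor\frac{n}{1024\,w^2(a+1)^2}\right\rfloor=\Theta\!\left(\frac n{\log^4n}\right)$$

data clients. The remaining clients, at least $n/2$ of them, are null.

Divide the $\binom a{a/2}\ge n$ patterns with exactly half of the blocks on as evenly as possible among the data clients. A combination with such a pattern points to the assigned client. Set $U=1$ if more than half of the blocks are on, and $U=0$ if fewer are. This is a monotone pointer utility.

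*Its Shapley value.* Under $S_p$, a block is on with probability $P(p)=1-(1-p^w)^{2^w}$. We have

$$P'(p)=2^ww\,p^{w-1}(1-p^w)^{2^w-1}\le2w .$$

For $p\le1/2$ this is immediate. For $p\ge1/2$ it holds because $2^wp^w(1-p^w)^{2^w-1}$ is a binomial probability.

By (1), the value of a data client is proportional to its number of patterns. These values are therefore within a factor of two of each other. Substituting $P$ for $p$ shows that each is at least

$$\frac1{2t}\cdot\frac1{2w}\int_0^1\binom a{a/2}\big(P(1-P)\big)^{a/2}dP=\frac1{4tw(a+1)} .$$

So the data clients contribute at least $1/(16tw^2(a+1)^2)\ge64/n$ to $\|\phi\|_2^2$.

The probabilities that the members of a block are pivotal for its state sum to $P'(p)$. The state matters only if $a/2-1$ or $a/2$ of the other blocks are on. The probability of each of these two events integrates to $1/a$ against $dP$. So the values within a block sum to at most $2/a$, and by symmetry they are equal. The address clients thus contribute at most $4/(aw2^w)\le64/n$ to $\|\phi\|_2^2$.

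*Counting.* The data clients carry at least half of $\|\phi\|_2^2$. If at least half of them receive zero, the squared error is at least $\|\phi\|_2^2/16$. An accurate run therefore gives nonzero values to more than $t/2$ of them. Lemma 5 gives at least $tn/4$ evaluations. ∎

### C. Absolute $\ell_2$ Error

**Observations.** The data clients of a pointer utility share a total value of at most one. For $\ell_2$ error $\varepsilon$, the preceding argument therefore yields only about $n/\varepsilon^2$, which is the budget that already suffices without fairness. To do better, we need a utility whose clients have large total influence, although few of them matter at any single combination.

The *sensitivity* of $U$ is the maximum, over all $S$, of the number of clients $i$ with $U(S\triangle\{i\})\ne U(S)$.

**Lemma 6.** *If $U$ has sensitivity $s$, then any $\gamma\ge2$ combinations contain witnesses for $O(s\gamma\log^2\gamma)$ pairs of clients of $N$.*

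*Proof.* Let $\mathcal E$ be the family of combinations. Call $i$ *light* for $S\in\mathcal E$ if, among the members of $\mathcal E$ that agree with $S$ on clients $1,\dots,i-1$, at most half also agree with it on $i$. Each $S$ has at most $\log_2\gamma$ light clients. Let $\mathcal C$ consist of all $S\triangle\{i\}$ with $S\in\mathcal E$ and $i$ light for $S$.

The two combinations of a witness differ in exactly two clients $i<j$, and $i$ is light for at least one of them. Both are therefore hypercube neighbors of some $C\in\mathcal C$. At least one of them has utility different from $U(C)$. So $C$ accounts for at most $s\deg(C)$ witnesses, where $\deg(C)$ counts its neighbors in $\mathcal E$.

Any $v$ vertices of the hypercube span at most $\frac v2\log_2v$ edges [15]. Applying this to $\mathcal C\cup\mathcal E$, with $v\le\gamma(1+\log_2\gamma)$, gives $\sum_C\deg(C)=O(\gamma\log^2\gamma)$. ∎

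The next construction uses trimmed sums. Discarding a fraction $\theta$ of extreme inputs reduces sensitivity by a fraction of order $\theta$. For Gaussian inputs, it loses only $o(\theta)$ in correlation with the full sum.

**Lemma 7.** *For every $K\ge1$ there are $\rho\in(0,1)$, $c_0>0$ and an integer $b$ with the following property. For all integers $h\ge0$ and $b_0\ge b$, there is a monotone Boolean function $f$ of $m=b_0b^h$ bits such that*

- *its sensitivity is at most $\rho^{Kh}m$;*
- *on a uniform input, each bit is pivotal with probability at least $c_0\rho^h/\sqrt m$.*

*Proof. The quantizer.* Let $X$ be standard normal with density $\psi$. Put $T=\sqrt{24K}$ and $\theta=\Pr[X>T]$. Given $X>T$, the excess $X-T$ is stochastically dominated by an exponential variable of rate $T$. So clipping $X$ to $[-T,T]$ has mean squared error at most $4\theta/T^2$.

Round the clipped value to the nearest multiple of $T/q$, and write the result as $(T/q)Q(X)$. Then $Q$ is a nondecreasing step function with values in $\{-q,\dots,q\}$, and each extreme value has probability at least $\theta$. Choose the integer $q$ so large that the total mean squared error is at most $5\theta/T^2$.

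Let $\rho_0>0$ be the correlation of $X$ and $Q(X)$. Then $1-\rho_0^2\le5\theta/T^2$, and so

$$\rho:=1-\frac{6\theta}{T^2}<\rho_0,\qquad\rho^K\ge1-\frac\theta4 .$$

Let $z_1,\dots,z_{2q}$ be the jump points of $Q$, and let $\sigma$ be the standard deviation of $Q(X)$. Since $\mathbb E[X\mathbf 1_{X>z}]=\psi(z)$,

$$\rho_0=\frac1\sigma\sum_l\psi(z_l). \tag{6}$$

*The function.* Take a complete $b$-ary tree of depth $h$. Each leaf adds its own $b_0$ bits. Each internal node discards the $\lfloor\theta b/2\rfloor$ largest and the $\lfloor\theta b/2\rfloor$ smallest outputs of its children, and adds the rest. A node with sum $\Sigma$ outputs $Q((\Sigma-\mu)/\tau)$, where $\mu$ and $\tau$ are the mean and standard deviation of its untrimmed sum on a uniform input. Let $f=1$ if the root's output is positive. Every node is monotone.

*Sensitivity.* To guarantee that a node's output does not decrease, it suffices to guarantee this for all children except the $\lfloor\theta b/2\rfloor$ smallest. To guarantee that it does not increase, we may likewise ignore the largest ones. Hence at every input, the value of $f$ is forced by at most

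$$b_0\big(b-\lfloor\theta b/2\rfloor\big)^h\le(1-\theta/4)^hm\le\rho^{Kh}m$$

bits, provided $b\ge4/\theta$. Every sensitive bit is among them.

*Output distributions.* We use the Berry–Esseen theorem and the following local limit theorem [16]. Consider a sum of $b$ independent copies of a variable on $\{-q,\dots,q\}$ that takes each value with probability at least a fixed $\kappa>0$. If the sum has mean $\mu$ and standard deviation $\tau$, it equals the integer $z$ with probability $(\psi((z-\mu)/\tau)+o(1))/\tau$ as $b\to\infty$. The error is uniform in $z$ and in the distribution. The same statement holds for fair bits.

Fix $\eta>0$ smaller than a quarter of $\theta$ and a quarter of the least probability of a value of $Q(X)$. We claim that for large $b$, every node's output is within $\eta$ of $Q(X)$ in total variation. For leaves this follows from Berry–Esseen.

Suppose that it holds for the children of a node. Except with probability $e^{-\Omega(b)}$, each of $-q$ and $q$ occurs more than $\theta b/2$ times among any specified $b-1$ children. The discarded values then cancel, so the trimmed sum equals the full sum, whatever the last child outputs. Berry–Esseen now puts the node's output within $O(b^{-1/2})\le\eta$ of $Q(X)$. The constants do not depend on the depth, so the claim follows by induction.

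*Pivotal probabilities.* Let $G(v)$ be the expected output of a node when one specified child outputs $v$. Raising $v$ by one crosses the $l$-th jump of $Q$ when the other children sum to one particular integer, apart from the exceptional event above. That integer is within $O(1)$ of their mean plus $z_l\tau$. By the local limit theorem,

$$G(v+1)-G(v)=\frac{\sum_l\psi(z_l)+o(1)}{\sigma'\sqrt b},$$

where $\sigma'$ is the standard deviation of a child. As $\eta\to0$, we have $\sigma'\to\sigma$. By (6) and $\rho<\rho_0$, we can choose $\eta$ and then $b$ so that all these increments are at least $\rho/\sqrt b$.

Raising one input bit raises the expected output of its leaf by $\Omega(b_0^{-1/2})$. By monotonicity and the independence of siblings, each step toward the root multiplies the expected increase by at least $\rho/\sqrt b$. At the root, $f$ uses one jump of $Q$ instead of all of them, which costs a constant factor. This proves the second property. ∎

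**Theorem 4.** *For every $K\ge1$ there is $c_K>0$ such that, for large $n$ and $n^{-c_K}\le\varepsilon\le c_K$, every fair estimator that reaches $\ell_2$ error $\varepsilon$ has budget at least*

$$c_K\,\frac{n}{\varepsilon^{K}\log^3n}.$$

*Proof.* Take $\rho,c_0,b$ from Lemma 7. Put $c_1=c_0/18$ and $a=\lceil5\log_2n\rceil$. Let $h$ be the largest integer with $c_1\rho^h\ge2\varepsilon$, so that $\rho^h=\Theta(\varepsilon)$. For small $c_K$ we have $h\ge0$ and $b^h\le\sqrt n$. Take $b_0=\lfloor n/(4ab^h)\rfloor\ge b$, and let $f$ be the resulting function. Its number of bits satisfies $n/(8a)\le m\le n/(4a)$.

Formula (1) involves all $p$, so we need inputs that are nearly unbiased over a range of $p$. Replace each bit of $f$ by $\mathbf 1[V>W]$, where $V$ and $W$ are $a$-digit binary numbers. Their digits are the membership indicators of $2a$ clients used for this bit alone. This defines a utility $U$ with at least $n/2$ null clients. Its sensitivity is at most $2a\rho^{Kh}m=O(n\varepsilon^K)$.

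Call the client holding the first digit of a number $V$ a *leader*. There are $m$ leaders, and adding one never decreases $U$. For $p\in[1/3,2/3]$, a tie $V=W$ has probability at most $(5/9)^a\le n^{-4}$, and $V>W$ and $V<W$ are equally likely. The input to $f$ is thus within $n^{-3}$ of uniform in total variation.

In this range, a leader is pivotal for its comparison with probability at least $\min\{p,1-p\}\ge1/3$, independently of the other comparisons. By (1) and Lemma 7, every leader has

$$\phi_i\ge\frac19\left(\frac{c_0\rho^h}{\sqrt m}-n^{-3}\right)\ge\frac{c_1\rho^h}{\sqrt m}\ge\frac{2\varepsilon}{\sqrt m}.$$

A run with $\ell_2$ error at most $\varepsilon$ therefore gives zero to at most $m/4$ leaders. It gives zero to every null client. By Lemma 1(ii), it evaluates witnesses for at least $3mn/8$ pairs. Lemma 6 then gives

$$\gamma\log^2\gamma=\Omega(m\varepsilon^{-K})=\Omega\!\left(\frac{n}{\varepsilon^K\log n}\right).$$

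If $\gamma\le n^2$, the claim follows. If $\gamma>n^2$, it holds once $c_K\le1/K$. ∎

**Takeaways.** When $\varepsilon\le n^{-1/2}$, Corollary 1 gives exact fairness within the usual $\tilde O(n/\varepsilon^2)$ budget for $\ell_2$ error. Theorem 4 shows that this fails at coarser accuracy, even if $1/\varepsilon^2$ is replaced by any fixed power of $1/\varepsilon$.

## V. Related Work

Our work relates to two topics: SV approximation and the analysis of Boolean functions.

### A. Shapley Value Approximation

*1) Accuracy.* Permutation sampling [3], group testing [4], kernel methods [5] and stratified sampling [1] all aim to reduce error at a given budget. Liu et al. [17] give a recent unified analysis of such estimators. Liben-Nowell et al. [18] obtain relative-error guarantees for supermodular games. Uribarri and Matakos [8] determine to leading order the cost of exact values for games of bounded interaction order. Their lower bounds concern exact values, whereas ours apply to approximate values, even when the SV is known.

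*2) Fairness.* The closest work is that of Zhou et al. [6]. They observe that sampled values violate the fairness axioms, and they replace nullity, symmetry and desirability by approximate versions that hold with high probability. Theorem 1 gives nullity, symmetry and weak desirability exactly, in every run. A recent Bayesian estimator [7] treats interchangeable players equally when its design has a suitable symmetry. We know of no earlier determination of the budget needed for exact fairness at a prescribed error.

### B. Boolean Functions and Rounding

Domination is the classical desirability relation [10], and the triangle inequality in Lemma 2 is a quantitative form of its transitivity. Related measures of asymmetry appear in property testing [19]. The function $h$ in Lemma 4 is McShane's Lipschitz envelope [11]. Shifted grids go back to [12], and random rounding is used in [20] to make nearby estimates coincide. Our addition is the computation of the envelope near the grid only, one scale at a time.

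Theorem 3 combines the monotone address function [13] with tribes [14]. Recursive constructions have been used to compare influence with sensitivity and certificate size [21], [22]. The high efficiency of lightly trimmed means on Gaussian data is classical [23]. Lemma 7 combines these two ideas.

## VI. Conclusion

We determined the cost of exact fairness up to logarithmic factors in two settings. It is $n/\varepsilon$ for per-client error $\varepsilon\in[1/n,1/4]$, and $n^2$ for constant relative error on monotone utilities. In particular, no algorithm with the $n\log n$ budget used in [1] can be both always fair and accurate on all monotone utilities when $n$ is large.

For absolute $\ell_2$ error, our bounds separate fair from unconstrained estimation but do not match. It also remains open whether the budget of Theorem 1 suffices when payments must sum to $U(N)-U(\emptyset)$. Our results are worst-case and asymptotic. The constants are large, and we report no experiments.
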